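# The gap between the asymmetric traveling salesman and assignment problems on dense digraphs with random costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\varepsilon>0$ and $d\ge1$. Take an $n$-vertex digraph with all in- and out-degrees at least $(1/2+\varepsilon)n$, and give its arcs independent costs in $[0,1]$ with densities within constant factors of $x^{d-1}$. We prove that the cheapest tour exceeds the cheapest assignment by $\Theta(n^{-1/d})$, in expectation and in probability, with a stretched exponential upper tail. For uniform costs on the complete digraph, this replaces the bound $O((\ln n)^2/n)$ of Frieze and Sorkin by the true order $1/n$. The proof requires no symmetry of the digraph or of the cost distributions.

## 1 Introduction

Let $D$ be a digraph on $[n]$, possibly with loops, and with a cost on each arc. An *assignment* is a permutation $\pi$ for which every $(i,\pi(i))$ is an arc. A *tour* is an assignment with a single cycle. The Assignment Problem and the Asymmetric Traveling Salesman Problem ask for the least total cost of an assignment and of a tour. We denote these values by AP and ATSP, so that $\mathrm{AP}\le\mathrm{ATSP}$.

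Only the first problem is known to be solvable in polynomial time, yet on random instances the two values are very close. For independent uniform $[0,1]$ costs on the complete digraph, Karp [9] showed that the expected gap is $o(1)$, by patching together the cycles of the optimal assignment. Karp and Steele [10] and Dyer and Frieze [2] improved the estimate. Frieze and Sorkin [6] then proved
$$\mathrm{ATSP}-\mathrm{AP}=O\big((\ln n)^2/n\big)\ \text{ whp},\qquad \mathbf E(\mathrm{ATSP}-\mathrm{AP})=\Omega(1/n),$$
where whp means with probability $1-o(1)$. In recent work on exact algorithms for the same model, D'Ambrosio [1, Proposition 19] bounds the gap on the event that the optimal assignment has no short cycle.

These arguments use the fact that the optimal assignment is a uniformly random permutation. Less is known when that symmetry is absent. Frieze [4] proved $\mathrm{ATSP}=(1+o(1))\mathrm{AP}$ whp for uniform costs on digraphs with in- and out-degrees at least $(1/2+\varepsilon)n$. Frieze and Michaeli [5] obtained the same conclusion for randomly perturbed dense digraphs.

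We determine the order of the gap without symmetry. Fix $\varepsilon\in(0,1/2]$, $\beta\ge1$ and a real $d\ge1$. In a *dense instance*:

- all in- and out-degrees of $D$ are at least $(1/2+\varepsilon)n$;
- the arc costs are independent and lie in $[0,1]$, each with a density between $x^{d-1}/\beta$ and $\beta x^{d-1}$.

Different arcs may have different densities.

**Theorem 1** *There are $c,C>0$, depending only on $\varepsilon,\beta,d$, such that in every dense instance with $n$ sufficiently large, $\Delta=n^{1/d}(\mathrm{ATSP}-\mathrm{AP})$ satisfies*
$$\Pr(\Delta>x)\le Ce^{-x^c}\quad(x\ge0),\qquad \Pr(\Delta\le x)\le \frac{C}{\ln(1/x)}\quad(1/n\le x\le1/2).$$
*In particular, $cn^{-1/d}\le\mathbf E(\mathrm{ATSP}-\mathrm{AP})\le Cn^{-1/d}$.*

The model of [6] is the case $\varepsilon=1/2$, $\beta=d=1$. There the expected gap is $\Theta(1/n)$, and every moment of $n(\mathrm{ATSP}-\mathrm{AP})$ is bounded. The fraction $1/2$ in the degree condition cannot be lowered, since two disjoint complete digraphs have no tour. Our proof is one of existence, and we make no claim about running time.

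Along the way we show that the optimal assignment keeps two features of a uniform permutation.

**Theorem 2** *In a dense instance, the optimal assignment has $O(\ln n)$ cycles whp. For $2\le h\le\sqrt n$, the probability that all its cycles are longer than $h$ is $O(1/\ln h)$.*

We follow the three phases of [6]: solve the assignment problem, remove the short cycles, and join what remains. The saving comes from patching along paths of a shortest-path tree, whose arcs have reduced cost zero. The change of variables that gives the law of this tree is due to Mordant [13] for uniform costs on the complete digraph. Alternating cycles made of tree paths and a few other arcs are also used in [1]. We select the other arcs using spread distributions, in the spirit of [3]. In place of symmetry, we compare assignments by deleting and reinserting a few rows and columns, as in the cavity method [12].

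Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. We put
$$\lambda=\lceil n^{1/1000}\rceil,\qquad n_0=\lceil n^{1/3}\rceil.$$

## 2 Analysis of the Assignment Problem

In this section we construct cheap alternating paths and use them to prove Theorem 2.

Multiply all costs by $N=n^{1/d}$. The new cost $\xi_e$ has a density $f_e$ on $[0,N]$ between $x^{d-1}/(\beta n)$ and $\beta x^{d-1}/n$. Hence
$$e^{-Cx^d/n}\le\Pr(\xi_e>x)\le e^{-cx^d/n}\qquad(0\le x\le 2N/3).\tag{1}$$
We also view an arc $(i,j)$ as an edge between *row* $i$ and *column* $j$. Almost surely no cycle of this bipartite graph has alternating sum zero, so the optimal assignment $\pi$ is unique.

Write $i\to k$ if $(i,\pi(k))$ is an arc of $D$, and identify $i\to k$ with that arc. The degree condition gives
$$|\{z:i\to z\to k\}|\ge2\varepsilon n\qquad\text{for all }i,k.\tag{2}$$
A *dual* is a pair $(u,v)$ with $u_i+v_j\le\xi(i,j)$ on all edges and equality on $\pi$. We normalize it so that $u$ has median zero, the median being the $\lceil n/2\rceil$th smallest entry. For $i\to k$, every dual satisfies
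$$u_i-u_k\le\operatorname{len}(i,k):=\xi(i,\pi(k))-\xi(k,\pi(k)).\tag{3}$$

### 2.1 The duals and the shortest-path tree

We use the norm
$$\|w\|=\max\Big\{\lambda^{-1/d}\max_i|w_i|,\ \Big(\frac1n\sum_i|w_i|^{2d}\Big)^{1/(2d)}\Big\}.$$

**Lemma 3** *There is a constant $K_0$ such that the following holds with probability $1-O(e^{-\lambda})$. If $w_i-w_k\le\xi(i,\pi(k))$ whenever $i\to k$, then $\|w-\operatorname{med}w\|\le K_0$. Moreover, every dual has $\|u\|,\|v\|\le K_0$.*

**Proof.** Define $t_s$ by $t_s^d=C(\ln(en/s)+\lambda/s)$. Given $s\le n/2$ rows and $\lfloor(1+\varepsilon)s\rfloor$ columns, at least $\varepsilon sn/2$ edges join these rows to other columns. All of them cost more than $t_s$ with probability at most $\exp(-cst_s^d)$. There are at most $(en/s)^{3s}$ choices of the two sets. So, for $C$ large, with probability $1-O(e^{-\lambda})$ every set of $s\le n/2$ rows has at least $(1+\varepsilon)s$ neighbors along edges of cost at most $t_s$. The same holds for columns.

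If $s\le n/2$ entries of $w$ are at least $a$, it follows that at least $(1+\varepsilon)s$ entries are at least $a-t_s$. Iterate until more than $n/2$ entries are reached. This shows that the $s$th largest entry exceeds the median by at most
$$C\big(\ln^2(en/s)+(\lambda/s)^{1/d}\big).$$
Expansion of columns gives the corresponding bound for the $s$th smallest entry. Thus $\|w-\operatorname{med}w\|\le C$.

This applies to $u$ by (3), and symmetrically to $v$. At least $n/2$ rows have $u_i\le0$, and their partners have $v_j\ge0$. Expansion from $\lfloor n/2\rfloor$ rows with $u_i\ge0$ gives more than $n/2$ columns with $v_j\le C$. Hence $|\operatorname{med}v|\le C$. □

From now on $(u,v)$ denotes one particular dual. Fix a root $r\in[n]$. Let $-u_i$ be the distance from $r$ to $i$ for the lengths in (3), shifted to have median zero, and put $v_{\pi(i)}=\xi(i,\pi(i))-u_i$. Distances exist by (2) and because optimality excludes negative cycles. Let $p(i)$ be the predecessor of $i$ on the shortest path from $r$.

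The *reduced cost* $\rho(i,j)=\xi(i,j)-u_i-v_j$ is nonnegative. It vanishes on $\pi$ and on the tree arcs $p(i)\to i$. The cost of any assignment exceeds that of $\pi$ by the sum of its reduced costs.

Call $i\ne r$ *central* if $|u_i|\le K$. Here $K\ge1$ is any constant so large that $\|u\|\le K_0$ leaves at most $\varepsilon n/10$ vertices noncentral. Constants in Lemmas 4–8 may depend on $K$. Put $\omega_k=(1+|u_k|)^d$. If $\|u\|\le K_0$, then $\max\omega_k\le C\lambda$ and $\sum\omega_k^2\le Cn$.

**Lemma 4** *Condition on $\pi$ and $u$, with $\|u\|\le K_0$. There are a stochastic matrix $P$, a constant $c_1>0$ and a random set of central vertices, called marked, with the following properties.*

*(a) Let $Q$ be the law under which the $p(i)$, $i\ne r$, have distributions $P(i,\cdot)$ and each central vertex is marked with probability $c_1$, all independently. The true law of $p$ and the marks is $Q$ conditioned on $p$ being a tree rooted at $r$.*

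*(b) Always $P(i,k)\le C\omega_k/n$. If $k\to i$ and $i\notin\{k,r\}$, then $P(i,k)\ge e^{-C\lambda}$, and $P(i,k)\ge c/n$ when $k$ is central.*

*(c) Every marked $i$ has $v_{\pi(i)}\ge2K$.*

*(d) Given $\mathcal F=(\pi,u,v,p,\text{marks})$, the costs can be coupled with independent exponential variables $\sigma_e$ of mean $\beta n$ so that*
$$\rho(i,j)\le\sigma(i,j)+(1-u_i-v_j)^+.$$

**Proof.** A candidate pair $(\pi,p)$ specifies a spanning tree of the bipartite graph. Its $2n-1$ costs are a unimodular linear function of the variables $u_i-u_r$ and $v_j+u_r$. Up to a null set, the candidate is the true pair exactly when all other edges have $\xi(i,j)>u_i+v_j$.

Integrate out those other edges. Given $\pi$ and $u$, the pairs $(p(i),v_{\pi(i)})$, $i\ne r$, then have joint density proportional to
$$\mathbf 1\{p\text{ is a tree}\}\prod_{i\ne r}\phi_i(p(i),v_{\pi(i)}).$$
Here, for $j=\pi(i)$ and $k\to i$ with $k\ne i$,
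$$\phi_i(k,x)=f_{ij}(u_i+x)\,f_{kj}(u_k+x)\prod_{k'\to i,\ k'\ne i,k}\Pr(\xi(k',j)>u_{k'}+x),$$
and $\phi_i(k,x)=0$ for other $k$. Let $P(i,k)$ be proportional to $\int\phi_i(k,x)\,dx$. Let $P(r,\cdot)$ be uniform on the central vertices.

Write $H(x)=x^{d-1}\mathbf 1\{x>0\}$. Let $\Phi(x)$ be the product in $\phi_i$ with the factors for $i$ and $k$ included. For $x\le N/2$, (1) gives
$$\phi_i(k,x)=\Theta\big(n^{-2}H(u_i+x)H(u_k+x)\Phi(x)\big),\qquad e^{-C(1+(x^+)^d)}\le\Phi(x)\le1.$$
The unit interval starting at $K_0\lambda^{1/d}+1$ contributes at least $e^{-C\lambda}$ to $\int\phi_i(k,x)\,dx$, and the whole integral is at most $\beta$. So $P(i,k)\ge e^{-C\lambda}$. The range $x>N/2$ contributes at most $e^{-cn}$ and can be ignored.

Put $I=n^{-2}\int_{2K}^{N/2}H(u_i+x)H(x)\Phi(x)\,dx$, and note that $I\ge cn^{-2}H(u_i+2K)$. The range $[2K,N/2]$ contributes at most $C\omega_kI$, and at least $cI$ if $k$ is central. The range $x<2K$ contributes at most $Cn^{-2}H(u_i+2K)\omega_k\le C\omega_kI$. The sum over $k$ is therefore $\Theta(nI)$, which proves (b).

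If $i$ is central, the range $x<2K$ contributes at most $Cn^{-2}H(u_k+2K)$, while $[2K,2K+1]$ contributes at least $cn^{-2}H(u_k+2K)$. So, given $p$, the events $v_{\pi(i)}\ge2K$ for central $i$ are independent and have probability at least some $c_1>0$. Thin them independently to probability exactly $c_1$ to obtain the marks. This proves (a) and (c).

Given $\mathcal F$, the costs off the spanning tree are independent, each conditioned to exceed $u_i+v_j$. Their hazard rates are at least $1/(\beta n)$ above $\max\{1,u_i+v_j\}$. This gives (d). □

By (2) and (b), there is $c_2>0$ such that
$$c_2/n\le P^2(x,y)\le C/n\qquad\text{for all $x$ and all central $y$}.\tag{4}$$
The lower bound uses only central intermediate vertices, and it persists if one of them is forbidden.

**Lemma 5** *We have $Q(p\text{ is a tree})\ge e^{-C\lambda\ln n}$. Thus an event of $Q$-probability at most $n^Ce^{-\lambda^2}$ has true conditional probability $O(e^{-\lambda})$.*

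**Proof.** By the matrix-tree theorem, the probability is the determinant of $\mathrm{Id}-P$ with row and column $r$ removed. Remove the remaining vertices one at a time, central ones first. By Cramer's rule, the determinant is a product with one factor for each $x\ne r$. That factor is the probability that the chain $P$, started at $x$, reaches a previously removed vertex before returning to $x$.

The first factor is at least $e^{-C\lambda}$, by (2) and Lemma 4(b). Now suppose that $j\ge1$ central vertices have been removed. From any position, the next two steps visit $x$ with probability at most $C\lambda/n$. They reach a removed vertex without first visiting $x$ with probability at least $cj/n$. The factor is thus at least $(1+C\lambda/j)^{-1}$. Since more than half the vertices are central, the product is at least $e^{-C\lambda\ln n}$. □

### 2.2 Cheap alternating paths

Two vertices are *near* if one is the image of the other under $\pi^s$ for some $0\le s<n_0$. A list of vertices is *spaced* if no two entries are near. A *slide* is a spaced path
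$$p^t(x)\to\dots\to p(x)\to x\qquad(t\ge0)$$
whose *top* $p^t(x)$ is marked and whose *bottom* $x$ is central. It has reduced cost zero and is determined by its two ends.

**Lemma 6** *There is a constant $L_*$ such that the following holds with probability $1-O(e^{-\lambda})$. For all $i,k$ and all integers $L_*\le L\le\lambda$, there is a family $\mathcal S_L(i,k)$ of at least $cnL$ slides. Each has at most $L$ arcs and satisfies $i\to\text{top}$ and $\text{bottom}\to k$. No vertex lies on more than $L^4$ members of the family.*

**Proof.** Work under $Q$. Fix a central $x$ with $x\to k$ and a length $2\le t\le L$, and expose $x_s=p^s(x)$ for $s\le t$. Except with probability $O(L^2n_0\lambda/n)=o(1)$, this walk is spaced, avoids $r$, and agrees with the Markov chain $P$. By (4), it gives a slide with $i\to x_t$ with probability at least some $c'>0$.

Given such a walk, the ancestors of any other vertex reach it within $L$ steps with probability at most $CL\sum_s\omega_{x_s}/n$. Also $\mathbf E\,\omega_{x_s}\le C$ for the chain, since $\sum\omega_k^2\le Cn$. So the expected number of paths of $p$ with at most $L$ arcs that meet our slide is $O(L^3)$. By Markov's inequality, for $L\ge L_*$ we obtain with probability at least $c'/2$ a slide meeting at most $L^4$ such paths.

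Keep all slides of this last kind, as $x$ and $t$ vary. This shows that the largest family with the required ends, lengths and overlap has expected size at least $cnL$. Changing the parent and mark of one vertex changes this maximum by at most $L^4$. By the bounded differences inequality [11], the maximum is below half its mean with probability at most $e^{-cn/L^6}$. Apply a union bound and Lemmas 3 and 5. □

We use Janson's inequality in the following form.

**Lemma 7** *Let the elements $e$ of a finite set be present independently with probabilities $q_e>0$, and put $q(T)=\prod_{e\in T}q_e$. Let $A$ be a random nonempty subset such that, for each possible value $A_0$,*
$$\sum_{\emptyset\ne T\subseteq A_0}\frac{\Pr(T\subseteq A)}{q(T)}\le\eta.$$
*Then some possible value of $A$ is entirely present with probability at least $1-e^{-1/\eta}$.*

**Proof.** For an indexed family of sets, Janson's inequality [8] bounds the probability that none is present by $\exp(-\mu^2/\bar\Delta)$. Here $\mu$ is the expected number present, and $\bar\Delta$ is the expected number of ordered intersecting pairs present, including the diagonal. Repeat each $A_0$ with multiplicity proportional to $\Pr(A=A_0)/q(A_0)$, using rational approximation. For an independent copy $A'$ of $A$, we get
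$$\bar\Delta/\mu^2=\mathbf E\big[\mathbf 1\{A\cap A'\ne\emptyset\}/q(A\cap A')\big]\le\eta.\qquad\square$$

We will also *split* the variables $\sigma_e$. If $\sum_bw_b\le1$, they can be coupled with independent copies $\sigma^{(b)}$ of the whole family so that $\sigma_e\le\min_b\sigma^{(b)}_e/w_b$.

A *route* from $a$ to $z$ is a walk $a\to S_1\to\dots\to S_R\to z$ through $R\ge1$ slides whose vertices together are spaced. We allow $a=z$. Its $R+1$ arcs outside the slides are its *links*. Lemma 4(c,d) and $v_{\pi(z)}\ge-u_z$ give
$$\rho(\text{route})\le\sum_{\text{links }e}\sigma_e+C(1+|u_a|+|u_z|).\tag{5}$$
The last term can be omitted if $a$ and $z$ are marked.

**Lemma 8** *Let $L_*$ be large enough, and fix $\mathcal F$ satisfying the conclusion of Lemma 6. Let $(a_h,z_h)$, $1\le h\le\ell\le\lambda$, be pairs with the $a_h$ distinct and the $z_h$ distinct. Let $W$ be a set of at most $\sqrt n$ vertices containing them, and let $L_0$ be an integer in $[L_*,\sqrt\lambda]$.*

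*With probability at least $1-\exp(-c\ell/L_0^8)$, there is a route from some $a_h$ to $z_h$ that has at most $\lambda$ vertices, whose slides avoid $W$, and whose links satisfy $\sum\sigma_e\le14/\sqrt{L_0}$.*

**Proof.** Put $R=\lceil2\log_2n\rceil$. For $0\le b\le R$, put
$$\mu_b=\min\{b+1,R+1-b\},\qquad L_b=L_0\mu_b^8.$$
Choose $h$ uniformly. For $b=1,\dots,R$, choose $S_b$ uniformly from $\mathcal S_{L_b}(i,z_h)$, where $i$ is the bottom of $S_{b-1}$, or $a_h$ if $b=1$.

Given the earlier choices, $S_b$ equals any specified slide with probability at most $C/(nL_b)$. It contains any specified vertex with probability at most $CL_b^3/n$. So with probability $1-o(1)$ the slides are together spaced and avoid $W$. Condition on this event, which increases probabilities by a factor of at most 2. The resulting route has at most $\lambda$ vertices.

Let its links be $e_0,\dots,e_R$, and put $A=\{(e_b,b):0\le b\le R\}$. Split $\sigma$ with weights $1/(4\mu_b^2)$. Declare $(e,b)$ present if $\sigma_e^{(b)}\le L_b^{-1/2}$, which has probability $q_b\ge c/(n\sqrt{L_b})$. If $A$ is present, then
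$$\sum_b\sigma_{e_b}\le4L_0^{-1/2}\sum_b\mu_b^{-2}\le14/\sqrt{L_0}.$$

To apply Lemma 7, divide $T\subseteq A_0$ into maximal runs of consecutive links. A run prescribes each slide between two of its links, and one end of each slide bordering it. Different runs concern different slides. Consecutive $L_b$ differ by a bounded factor. So, for $L_*$ large, the probability $C/(nL_b)$ of a whole slide is at most half of either $q_{b-1}$ or $q_b$. A run of $j$ links therefore contributes to $\Pr(T\subseteq A)/q(T)$ a factor of at most

- $\lambda^7/n$, if it contains neither $e_0$ nor $e_R$;
- $C2^{-j}\big(L_0(j+1)^8\big)^{7/2}$, if it contains exactly one of them;
- $2^{-R}/q_0\le1$, if it contains both.

If $T$ contains $e_0$ or $e_R$, it also prescribes $h$, which gives one further factor $1/\ell$. Summing over $T$, we may take
$$\eta=2\Big[(1+\lambda^7/n)^{R^2}\big(1+CL_0^8/\ell\big)-1\Big]=O(L_0^8/\ell).\qquad\square$$

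### 2.3 Deleting and reinserting rows and columns

Lemma 3 bounds each dual separately. We now need one bound that serves all duals at once. Let $U_i=\sup|u'_i|$ and $V_j=\sup|v'_j|$, over all duals $(u',v')$.

**Lemma 9** *There is a constant $K_1$ such that $\|U\|,\|V\|\le K_1$ with probability $1-O(e^{-c\lambda})$.*

**Proof.** Fix $\mathcal F$ as in Lemma 8. Call a pair $(a,z)$ of central vertices *close* if $u'_a-u'_z\le C_1$ for every dual. Summing (3) along a route gives $u'_a-u'_z\le\rho(\text{route})+u_a-u_z$. For $C_1$ large, (5) and Lemma 8 thus show that any $\lambda$ central pairs with distinct first and distinct second coordinates include a close pair, except with probability $e^{-c\lambda}$.

Choose $\lambda$ central pairs independently at random. If the fraction of close pairs is less than a constant $\delta$, then with probability at least $(1-2\delta)^\lambda$ the coordinates are distinct and no pair is close. Hence that fraction is less than $\delta$ with probability at most $e^{-c\lambda}(1-2\delta)^{-\lambda}$. This is at most $e^{-c\lambda/2}$ for small $\delta$.

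Assume that the fraction is at least $\delta$ and that the conclusion of Lemma 3 holds. There are $cn$ vertices $a$, each in at least $cn$ close pairs $(a,z)$. For every dual, one of these $z$ has $|u'_z|\le C$. So the vector $w_i=\sup u'_i$ satisfies $-K\le w_a\le C$ at these $cn$ vertices. It also satisfies the hypothesis of Lemma 3, since suprema preserve (3). Therefore $|\operatorname{med}w|\le C$ and $\|w\|\le C$.

Exchanging the roles of $a$ and $z$ bounds $\inf u'_i$ in the same way. Finally, $v'_{\pi(i)}=u_i+v_{\pi(i)}-u'_i$ gives the bound on $V$. □

A *subinstance* is obtained by deleting $k\le\sqrt\lambda$ rows and $k$ columns. After relabeling, it is a dense instance with $\varepsilon/2$ in place of $\varepsilon$, and its scales differ from ours by factors $1+o(1)$. Call it *stable* if it satisfies the bounds of Lemma 9, with $K_1$ suitably enlarged.

Let $\mathcal G$ be the event that the conclusion of Lemma 3 holds and all subinstances are stable. There are at most $n^{2\sqrt\lambda+1}$ subinstances, so $\Pr(\mathcal G^c)=O(e^{-c\lambda})$. For an edge $e$ of $\pi$, let $\tau_e$ be the increase in the optimal assignment cost when $e$ is forbidden.

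**Lemma 10** *Let $F$ be a matching with $k\le\sqrt\lambda$ edges. Condition on the costs of the subinstance obtained by deleting its rows and columns, and suppose that this subinstance is stable. Then:*

*(a) $(c/n)^k\le\Pr(F\subseteq\pi)\le(C/n)^k$;*

*(b) $\mathbf E\big[\mathbf 1\{F\subseteq\pi,\ \|u\|\le K_0\}\exp\big(c\sum_{(i,j)\in F}|u_i|\big)\big]\le(C/n)^k$;*

*(c) if $F=\{e\}$, then $\Pr(e\in\pi,\ \tau_e\le x)\le Cx/n$.*

**Proof.** Let $U,V$ belong to the subinstance, and let $i',j'$ range over its rows and columns. For $(i,j)\in F$, put
$$A_i=\min_{j'}\big(\xi(i,j')+V_{j'}\big),\qquad B_j=\min_{i'}\big(\xi(i',j)+U_{i'}\big).$$
These variables are independent of each other and of the costs on $F$. They have uniform exponential tails, since each minimum includes at least $n/4$ terms with $V_{j'}\le C$ or $U_{i'}\le C$.

Suppose $F\subseteq\pi$, and let $\nu$ be the median of $u$ on the remaining rows. Then $(u-\nu,v+\nu)$ restricts to a dual of the subinstance. For $(i,j)\in F$, this gives $u_i-\nu\le A_i$ and $v_j+\nu\le B_j$. Since $u_i+v_j=\xi(i,j)\ge0$, we obtain
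$$\xi(i,j)\le A_i+B_j,\qquad |u_i-\nu|\le A_i+B_j.$$
Given $A_i,B_j$, the first inequality has probability at most $\beta(A_i+B_j)^d/n$. Also $|\nu|\le C$ when $\|u\|\le K_0$. Independence gives (b) and the upper bound in (a).

For (c), fix all costs except that of $e=(i,j)$. The event confines $\xi_e$ to an interval of length at most $x$ inside $[0,A_i+B_j]$. Its probability is at most $\beta x\,\mathbf E(A_i+B_j)^{d-1}/n$.

For the lower bound in (a), require that:

- the edges of $F$ cost at most 1;
- other edges between deleted rows and deleted columns cost at least 1;
- $\xi(i,j')\ge1+V_{j'}$ and $\xi(i',j)\ge1+U_{i'}$ for all deleted $i,j$ and all such edges.

By (1) and stability, this has probability at least $(c/n)^k$. Extend a dual of the subinstance by giving both ends of each $e\in F$ the value $\xi_e/2$. The extension is feasible, and certifies that $F$ together with the optimum of the subinstance is optimal. □

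The statements of Lemmas 9 and 10 do not involve $K$. Their constants can therefore be fixed now, and remain valid when we enlarge $K$ in Section 3.1.

If two assignments $\pi_1,\pi_2$ differ in at most six rows, apply Lemma 10(a) to the two matchings on which they differ. These leave the same subinstance, so
$$\Pr(\pi=\pi_1,\ \mathcal G)\le C\Pr(\pi=\pi_2).\tag{6}$$
This is our substitute for uniformity of $\pi$.

### 2.4 The cycles of the optimal assignment

**Lemma 11** *Let $g:[n]\to[0,1]$. Put $G=1+\sum_\ell g(\ell)/\ell$ and $Z=\sum_\gamma g(|\gamma|)$, where $\gamma$ runs over the cycles of $\pi$. For $t\ge0$,*
$$\Pr(Z>CG+t)\le Ce^{-ct}+Ce^{-c\lambda}.$$

**Proof.** Take a vertex $i$ on a cycle $\gamma$ of length $\ell\le\varepsilon n$. By (2), at least $\varepsilon n$ vertices $k\notin\gamma$ satisfy $i\to k\to i$. Exchanging the successors of $i$ and $k$ merges two cycles and lowers $Z$ by at most 2. Give this move weight $g(\ell)/\ell$.

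The moves out of an assignment have total weight at least $\varepsilon n(Z-1/\varepsilon)$. A move into a given assignment is determined by $i$ and $\ell$, so the moves into it have total weight at most $nG$. Summing (6) over moves gives
$$(z-1/\varepsilon)\Pr(Z>z,\ \mathcal G)\le CG\Pr(Z>z-2).$$
For $z\ge C'G$, it follows that $\Pr(Z>z)\le\frac12\Pr(Z>z-2)+\Pr(\mathcal G^c)$. Now iterate. □

**Proof of Theorem 2.** The first assertion is Lemma 11 with $g=1$.

For the second, consider an assignment $\pi$ whose cycles are all longer than $h$, and fix $2\le t\le h$. Write $x^-=\pi^{-1}(x)$. Choose any vertex $a$, and let $b=\pi^{t-2}(a)$. Choose $z$ outside $a^-,a,\dots,b,\pi(b)$ such that $(b,z)$ and $(z,a)$ are arcs of $D$. Then choose distinct $k,k'$, outside these vertices and $z^-,z$, with $a^-\to k\to b$ and $z^-\to k'\to z$. There are at least $\varepsilon^3n^4$ choices in all.

Define $\pi'$ by changing six values:
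$$b\mapsto z,\quad z\mapsto a,\quad a^-\mapsto\pi(k),\quad k\mapsto\pi(b),\quad z^-\mapsto\pi(k'),\quad k'\mapsto\pi(z).$$
Then $z$ lies on a $t$-cycle of $\pi'$. Also $\pi'$ has at most six cycles of length at most $h$, because each must use a changed value.

Let $X_t$ count $t$-cycles. Given $\pi'$ and $t$, the move is determined by $z,a^-,z^-,k,k'$, for which there are at most $tX_t(\pi')n^4$ choices. By (6),
$$\frac1t\Pr(\text{all cycles are longer than }h,\ \mathcal G)\le C\,\mathbf E\big[X_t\mathbf 1\{X_1+\dots+X_h\le6\}\big].$$
Sum over $2\le t\le h$. The right sides total at most $6C$, which proves the theorem. □

## 3 Analysis of the Traveling Salesman Problem

We now prove Theorem 1. The upper bound occupies Sections 3.1–3.3, and the lower bound is in Section 3.4. For the upper bound it suffices to show, for some constant $t_0$, that
$$\Pr(\Delta>Ct^4)\le Ce^{-ct}\qquad(t_0\le t\le\sqrt\lambda).\tag{7}$$
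Indeed, $\Delta\le n^2$ always, and $\sqrt\lambda\ge x^{1/4000}$ for $x\le n^2$. So the case $t=\sqrt\lambda$ covers all larger values of $x$.

Fix such a $t$. Call a cycle of $\pi$ *short* if it has fewer than $n_0$ vertices, and *long* otherwise. A *segment* is a sequence of distinct consecutive vertices on a cycle of $\pi$. There are three phases.

**Phase 1.** Solve the assignment problem and expose $\mathcal F$.

**Phase 2.** Absorb each short cycle along a route, at total reduced cost $O(t^4)$.

**Phase 3.** Turn the result into a tour, at further reduced cost at most 2.

### 3.1 Phase 1

For a cycle $\gamma$, put $g_\gamma=\min\{|\gamma|,\lambda\}^{-1/48}$.

**Lemma 12** *If $K$ and $t_0$ are large enough, then with probability $1-O(e^{-ct})$:*

*(a) $\sum_\gamma g_\gamma\le t$, and hence $\pi$ has at most $\lambda$ cycles;*

*(b) every cycle of length at most $t$ has a vertex with $|u_i|\le t$;*

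*(c) every cycle of length $\ell>t$, and every segment of $\ell\ge\lambda$ vertices, has at least $\ell/4$ central vertices and at least $c_1\ell/8$ marked ones.*

**Proof.** Part (a) follows from Lemma 11, since here $G=O(1)$.

Let $\ell\le\sqrt\lambda$. By Lemma 10(b), the probability that $\mathcal G$ holds and some $\ell$-cycle has $\sum|u_i|\ge s$ is at most $C^\ell e^{-cs}$. For segments of $\ell$ vertices the bound is $nC^\ell e^{-cs}$. These constants do not depend on $K$. Taking $s=t\ell$ and summing over $\ell$ proves (b).

If fewer than half of $\ell\ge4$ vertices are central, their sum $\sum|u_i|$ is at least $K\ell/4$. Choose $K$ with $Ce^{-cK/4}\le1/e$. With probability $1-O(e^{-ct})$, at least half the vertices are then central in each cycle with $t<\ell\le\sqrt\lambda$, and in each segment of $\lfloor\sqrt\lambda\rfloor$ vertices. Cutting longer cycles and segments into such pieces gives the claim about central vertices.

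Marks are independent given $\pi,u,p$. By Chernoff's bound and (a), the claim about marks fails with probability at most
$$\sum_{|\gamma|>t}e^{-c|\gamma|}+n^2e^{-c\lambda}=O(e^{-c't}).\qquad\square$$

From now on we assume these properties, the conclusion of Lemma 6, and $\|u\|\le K_0$. All depend only on $\mathcal F$.

### 3.2 Phase 2

Split $\sigma$ as follows. Reserve one copy, of weight $1/2$, for Phase 3. Give each short cycle $\gamma$ its own $\lceil t/g_\gamma\rceil$ copies, each of weight $w_\gamma=g_\gamma^2/(4t^2)$. By Lemma 12(a), the weights sum to at most 1.

Treat the short cycles in turn. For each $\gamma$ we seek a route from one of its vertices back to that vertex. Apply Lemma 8 to each of its copies, with $W$ consisting of all short cycles and all vertices near earlier routes. Then $|W|\le\lambda n_0+2\lambda^2n_0\le\sqrt n$, and $W$ is independent of the current copies.

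If $|\gamma|>t$, use $\ell=\lceil c_1\min\{|\gamma|,\lambda\}/8\rceil$ pairs $(a,a)$ with $a\in\gamma$ marked, and take $L_0=\max\{L_*,\lceil g_\gamma^{-6}\rceil\}$. Since $L_0^8=O(\ell)$, each copy succeeds with probability at least $c$. By (5), the resulting route has reduced cost at most
$$\frac{14}{w_\gamma\sqrt{L_0}}\le Ct^2g_\gamma.$$

If $|\gamma|\le t$, use one pair $(a,a)$ with $a\in\gamma$ and $|u_a|\le t$, and take $L_0=L_*$. Again each copy succeeds with probability at least $c$. The reduced cost is at most $C/w_\gamma+Ct\le Ct^3g_\gamma$.

The probability that all copies fail for some cycle is at most $\sum_\gamma e^{-ct/g_\gamma}=O(e^{-c't})$. Otherwise we have disjoint closed routes of total reduced cost $O(t^4)$. For every arc $x\to y$ on them, change the successor of $x$ to $\pi(y)$. Call the resulting assignment $\pi_1$, and call the vertices of the routes *touched*.

At most $\lambda^2$ vertices are touched. They consist of one vertex from each short cycle, together with a spaced set on the long cycles.

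### 3.3 Phase 3

Put $m=\lambda^3$ and $L=\lambda^{26}$. We construct a random tour without looking at the reserved copy of $\sigma$. Its distribution will be spread widely enough for Lemma 7 to find a cheap outcome.

To *flip* a slide $x_s\to\dots\to x_0$, delete the arcs $(x_b,\pi(x_b))$ for $0\le b\le s$, and add the arcs $(x_b,\pi(x_{b-1}))$ for $1\le b\le s$. The added arcs have reduced cost zero. Flipping $j$ disjoint slides turns an assignment into a cover of $[n]$ by $j$ paths and some cycles, all vertex-disjoint. The paths end at the bottoms and begin at the $\pi$-images of the tops.

An *attempt* chooses a central $x_0$ and $s\in\{2,\dots,L\}$ uniformly, and follows $x_b=p^b(x_0)$ for $b\le s$. If $x_s$ exists and is marked, the path is accepted with probability
$$\frac{c_2}{nP^2(x_{s-2},x_s)}.$$
Otherwise it is rejected. By (4), the displayed probability lies between $c$ and 1. Its purpose is to make the top nearly uniform.

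A *trial* consists of $m$ independent attempts. It *succeeds* if its $m'$ accepted paths satisfy the following conditions.

1. Their vertices together are spaced and lie on long cycles.
2. We have $m'\ge c_1c_2m/4$. For every vertex $i$, at least $(1/2+\varepsilon/2)m'$ of them have $i\to\text{top}$, and at least that many have $\text{bottom}\to i$.
3. Flipping them in $\pi$ leaves at most $\lambda^2$ cycles.

**Lemma 13** *Condition on $\pi,u$ satisfying $\|u\|\le K_0$, Lemma 12(a), and the assertion about central vertices in Lemma 12(c). With probability $1-O(e^{-\lambda})$, the tree and marks are such that:*

*(a) each vertex $y$ equals $p^b(x)$, for some $0\le b\le L$, for at most $L^3$ vertices $x$;*

*(b) a trial succeeds with probability at least $1/2$.*

**Proof.** By Lemma 5, it suffices to bound the failure probabilities under $Q$ by $ne^{-\lambda^2}$.

For (a), let $Y$ count these $x$. Expose walks of $L$ steps from $\lambda^2$ independent uniform vertices, one after another. A walk can reach $y$ only by starting or landing in the set consisting of $y$ and the earlier walks. This has conditional probability at most $C\lambda^3L^2/n$. Thus $\mathbf E\,Y^{\lambda^2}\le(C\lambda^3L^2)^{\lambda^2}$, and Markov's inequality gives (a).

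For (b), run $\lambda^2$ trials, exposing parents and marks as needed. We show that each succeeds with probability $1-o(1)$, uniformly over the earlier history. If $\theta$ is the success probability given $p$ and the marks, this gives $\mathbf E(1-\theta)^{\lambda^2}\le6^{-\lambda^2}$. Hence $Q(\theta<1/2)\le3^{-\lambda^2}$, as required.

Couple the current trial with an *ideal* one, which samples a fresh step of $P$ and a fresh mark at every visit. Each visit lands at any given vertex with probability at most $C\lambda/n$. Consider the event that some visit lands at $r$, in an earlier trial, on a short cycle, or near an earlier vertex of this trial. Its probability is
$$O\big(mL\cdot(\lambda/n)\cdot mLn_0\big)=o(1).$$
Outside this event the two trials agree and condition 1 holds. It remains to check conditions 2 and 3 for the ideal trial.

Given $s$ and $x_0,\dots,x_{s-2}$, an ideal attempt is accepted with top $y$ with probability exactly $c_1c_2/n$, for each central $y$. So the top and the bottom of an accepted attempt are each uniform on the central vertices. Every vertex has at least $(1/2+0.9\varepsilon)n$ central in-neighbors and as many central out-neighbors under $\to$. Chernoff's bound and a union bound over $i$ give condition 2 with probability $1-o(1)$.

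Now condition on which attempts are accepted and on their lengths. Concatenate the accepted walks, each from bottom to top, as $y_1,\dots,y_M$. Acceptance affects only the last two transitions of a walk. By (4), the conditioned transition probabilities are at most $CP$, and at least $cP$ for central targets. Each initial vertex is uniform among the central vertices. Therefore, given $y_1,\dots,y_b$:

- $y_{b+1}$ equals any specified vertex with probability at most $C\lambda/n$;
- $y_{b+2}$ equals any specified central vertex with probability at least $c/n$.

Perform the flips one vertex at a time, stopping if condition 1 is violated. At the start of a walk, delete the arc out of $y_b$. At any other step, redirect that arc to $\pi(y_{b-1})$, which is currently the first vertex of a path. In both cases, an existing cycle through $y_b$ is destroyed.

A cycle of length $\ell$ is created only when $y_b$ is the $\ell$th vertex of the path starting at $\pi(y_{b-1})$. This has probability at most $C\lambda/n$. By condition 1, the new cycle is a union of segments of at least $n_0$ vertices, so it has at least $\ell/4$ central vertices. Each later pair of steps hits it with conditional probability at least $c\ell/n$. Counting only outcomes satisfying condition 1, the expected number of new cycles that survive is at most
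$$\sum_{b=1}^M\sum_{\ell=1}^n\frac{C\lambda}{n}\Big(1-\frac{c\ell}{n}\Big)^{\lfloor(M-b)/2\rfloor}=O(\lambda\ln n).$$
There are at most $\lambda$ original cycles. Markov's inequality gives condition 3 with probability $1-o(1)$. □

**The random tour.** Fix $\mathcal F$ satisfying the conclusions of Lemma 13, and fix the outcome of Phase 2. An attempt visits any given vertex with probability at most $2L^3/n$. At most $\sqrt n$ vertices are near touched ones, and $mL^3=o(\sqrt n)$. So with probability at least $1/3$ a trial succeeds and avoids all these vertices. Condition on this event.

Call the accepted slides *ordinary*. Flip them in $\pi_1$, and count their vertices as touched too. Since $\pi_1$ differs from $\pi$ at no more than $\lambda^2$ vertices, at most $2\lambda^2$ cycles remain.

Each remaining cycle contains a segment of $n_0-1$ untouched vertices. This is clear if it is an unchanged long cycle. Otherwise it contains $\pi(y)$ for some touched $y$. If $y$ lies on a long cycle, spacing supplies the segment. If $y$ lies on a short cycle, follow that cycle round to $y$. The next vertex is then $\pi(y')$ for a touched $y'$ on a long cycle, and the previous case applies.

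By Lemma 12(c), each remaining cycle thus has at least $cn_0$ untouched marked vertices. Choose one uniformly from each cycle, independently, and flip it as a one-vertex *extra* slide. Only paths now remain.

To *link* a bottom $x$ to a top $y$, where $x\to y$, is to add the arc $(x,\pi(y))$. Starting from each extra slide in turn, link successively through 100 ordinary slides not used before, without closing a cycle. Condition 2 makes this possible: only $O(\lambda^2)=o(m')$ slides have been used, and only one top would close a cycle.

At most $m'+O(\lambda^2)$ paths remain. Each can be linked to, and from, at least $(1/2+\varepsilon/2)m'-O(\lambda^2)$ others. Ghouila-Houri's theorem [7] states that a loopless digraph on $k$ vertices with all in- and out-degrees at least $k/2$ has a Hamilton cycle. We can therefore complete the links to a tour. Make the choices of links by any fixed rule, and let $A$ be the set of all links of this phase. Then $|A|\le2m$.

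**Its cost.** We claim that every set $T$ of $s$ links satisfies
$$\Pr(T\subseteq A)\le3\Big(\frac{Cm^2}{n\sqrt L}\Big)^s.\tag{8}$$
Label ordinary slides by their attempt numbers, and extra slides by $m+1,m+2,\dots$. There are at most $(2m)^{2s}$ ways to specify which labels the links of $T$ leave and enter. Any specification that can occur forms disjoint paths and cycles on the labels. Along these, successive extra slides are separated by at least 100 ordinary ones.

Fix a specification, and put $\alpha=1/(nL)$. The probability that a slide has its prescribed ends is at most

- $C\alpha$, for an ordinary slide with both ends prescribed;
- $C\alpha L^4$, for an ordinary slide with one end prescribed;
- $C/n_0=C\alpha\cdot nL/n_0$, for an extra slide.

The attempts are independent before conditioning, and the extra slides are independent given the trial. So these bounds multiply, with one factor 3 for the conditioning.

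Note that $(nL)^{1/101}\le\sqrt L$ and $L^8=o(n_0)$. A cycle with $j$ links has $j$ slides, of which at most $j/101$ are extra. It contributes at most $(C\alpha\sqrt L)^j$. A path with $j$ links has $j+1$ slides, of which at most $1+j/101$ are extra. It contributes at most
$$(C\alpha)^{j+1}L^8\cdot\frac{nL}{n_0}\cdot(nL)^{j/101}\le(C\alpha\sqrt L)^j.$$
This proves (8).

Declare a link present if its value in the reserved copy of $\sigma$ is at most $1/(2m)$. This has probability at least $c/(mn)$. By (8), Lemma 7 applies with
$$\eta=3\big[(1+Cm^3/\sqrt L)^{2m}-1\big]=O(1/\lambda).$$
So with probability $1-e^{-c\lambda}$, one of our tours has all its links present. Each link goes from a central vertex to a marked one, so its reduced cost is at most $1/m$. Phase 3 therefore adds at most 2 to the reduced cost. Together with Phase 2, this proves (7). □

### 3.4 Proof of the lower bound

We may assume $1/n\le x\le1/8$. Put $h=\lfloor x^{-1/3}\rfloor$. By Theorem 2, $\pi$ has a cycle $\gamma$ of length at most $h$, except with probability $C/\ln h$. Every tour omits an arc of $\gamma$, so
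$$\Delta\ge\min_{e\in\gamma}\tau_e.$$

For an arc $e$, delete its row and column. Let $\mathcal E_e$ be the event that adding $e$ to the optimum of this subinstance puts $e$ on a cycle of length at most $h$. This event depends only on the subinstance. Parts (a) and (c) of Lemma 10 give
$$\Pr(e\in\pi,\ \mathcal E_e,\ \tau_e\le x,\ \mathcal G)\le Cx\Pr(e\in\pi,\ \mathcal E_e).$$
The sum over $e$ of the last probability is the expected number of vertices on cycles of length at most $h$. By Lemma 11 with $g(\ell)=\mathbf 1\{\ell\le h\}$, it is $O(h^2)$. Consequently
$$\Pr(\Delta\le x)\le\frac C{\ln h}+Cxh^2+\Pr(\mathcal G^c)\le\frac{C'}{\ln(1/x)}.$$

Taking $x$ to be a small constant gives $\mathbf E\Delta\ge c$. Integrating the upper tail gives $\mathbf E\Delta\le C$. This completes the proof of Theorem 1. □
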